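\documentclass[10pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Repulsion of the Zeros of White Noise Spectrograms:\\ Sharp Lower Bounds and an Extremal Property of Hermite Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how strongly the zeros of the spectrogram of complex white noise can repel each other when the window is an arbitrary Schwartz function. For the Hermite window of order $n$, Bellourak, Meignen, Polisano and Nahon found that the pair correlation function tends at the origin to an explicit constant $l_n<1/4$. We prove that these constants are the equality cases of an uncertainty principle. If the zeros have intensity $\rho=(s+1/s)/2$ with $s\ge1$, then the upper limit of the pair correlation function at the origin is at least $1/4-(s^2+1)^{-2}$. Equality holds exactly for the Hermite functions, up to the symmetries of the time-frequency plane. The lower limit can be much smaller. Its infimum over the windows of intensity $\rho>1$ is positive, and is asymptotic to $1/(2\rho^2)$ as $\rho\to\infty$ and to $(2\pi)^{-1}\exp(-5/2-1/\sqrt{72(\rho-1)})$ as $\rho\to1$. For every non-Gaussian window we also show that the angular mean of the correlation between equal charges vanishes exactly to third order, and that the winding number test on small circles of radius $R$ centered at the zeros rejects a proportion of order $R^2$ of them.
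\end{abstract}

\end{frontmatter}

\section{Introduction}

Flandrin \cite{Fl} proposed to filter signals using the zeros of their spectrogram, because the zeros produced by white noise are spread very evenly. For a Gaussian window this regularity has a precise explanation. The zeros are those of the planar Gaussian analytic function \cite{BFC}, whose pair correlation function vanishes at the origin \cite{HKPV}. For other windows analyticity is lost, and the zeros carry charges of both signs. Haimi, Koliander and Romero \cite{HKR} computed their intensity $\rho$ for every Schwartz window and proved that $\rho\ge1$, with equality only for Gaussians.

At second order, the behavior at the origin has been computed for Hermite windows $h_n$. The zeros for $h_1$ are the critical points of the Gaussian analytic function. Baber \cite{Ba} showed that their 2-point intensity has a positive limit on the diagonal, and Haimi, Odelius and Romero \cite{HOR} obtained the rates of repulsion for each index. Abreu and Shirai \cite{AS} treated the correlations between two different orders. Recently, Bellourak, Meignen, Polisano and Nahon \cite{BMPN} proved that the pair correlation function for $h_n$ tends at the origin to
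\begin{equation}\label{eq:ln}
l_n=\frac{n(n+1)(n^2+n+1)}{(2n^2+2n+1)^2}.
\end{equation}
Thus $l_0=0$, while $l_1=6/25$ is already close to the limit $1/4$. This leaves open whether a better choice of window could restore the repulsion.

For stationary isotropic fields, comparable questions have been studied. Berry and Dennis \cite{BD} computed the pair correlation of the zeros of complex random waves, and $1/4$ is its value at the origin for monochromatic planar waves. Beliaev, Cammarota and Wigman \cite{BCW} expanded the 2-point function of critical points near the diagonal. Ladgham and Lachi\`eze-Rey \cite{LL} showed that the random plane wave has the most repulsive critical points, which is the closest precedent for our first theorem. In those works the field is described by a positive radial spectral measure. Here that role is played by the Wigner distribution of the window, which is in general neither positive nor radial.

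The goal of this article is to find the limits of repulsion over all Schwartz windows. Let $g^{[2]}$ be the pair correlation function, and write $\rho=(s+1/s)/2$ with $s\ge1$. The limit of $g^{[2]}$ at the origin generally depends on the direction, so there are two extremal problems. First, we prove that
\[
\limsup_{z\to0}g^{[2]}(z)\ \ge\ \frac14-\frac1{(s^2+1)^2},
\]
with equality exactly for the Hermite functions, up to symmetries. The inequality is stable: at high intensity, only windows close to a Hermite function can bring the left side down to $1/4$. Second, we show that the infimum $\lambda(\rho)$ of $\liminf_{z\to0}g^{[2]}(z)$ at intensity $\rho>1$ is positive, and we find its asymptotics, with the constants, as $\rho\to1$ and $\rho\to\infty$. So no non-Gaussian window gives total repulsion, even in a single direction, but anisotropic windows can come far closer to it than \eqref{eq:ln} suggests.

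The article is organized as follows. Section \ref{sec:back} fixes the notation. Section \ref{sec:contact} computes the limit of $g^{[2]}$ for a general window. Sections \ref{sec:hermite} and \ref{sec:floor} treat the two extremal problems. Section \ref{sec:charges} separates the charges, and Section \ref{sec:detect} applies the results to the detection of zeros. The longer proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{The short-time Fourier transform of white noise}

A \emph{window} is a Schwartz function $\varphi:\R\to\C$ with $\|\varphi\|=1$, where $\|\cdot\|$ is the $L^2$ norm. Inner products are linear in the first variable. Let $\xi$ be standard complex Gaussian white noise. Its short-time Fourier transform is $V_\varphi\xi(u,v)=\langle\xi,e^{2i\pi vt}\varphi(t-u)\rangle$.

We rescale $L^2(\R)$ unitarily by $x=2\sqrt\pi\,t$, and put
\[
X=x,\qquad P=-2i\frac{d}{dx},\qquad A=\frac{X+iP}2,\qquad N=A^*A.
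\]
Then $[X,P]=2i$ and $[A,A^*]=1$, and the Hermite functions satisfy $Nh_n=nh_n$, with $h_0$ proportional to $e^{-x^2/4}$. We abbreviate $\langle T\rangle=\langle T\varphi,\varphi\rangle$. For $z=re^{i\theta}$ define
\[
X_\theta=X\cos\theta+P\sin\theta=e^{-i\theta}A+e^{i\theta}A^*,\qquad D(z)=e^{irX_\theta},\qquad F(z)=\langle\xi,D(z)\varphi\rangle .
\]
Up to a smooth unimodular factor, $V_\varphi\xi(u,v)$ equals $F(\sqrt\pi(v-iu))$, so we study the zeros of the smooth Gaussian field $F$. The field $F_z(w)=\langle\xi,D(z)D(w)\varphi\rangle$ has the law of $F$ and equals $F(z+w)$ up to a smooth unimodular factor. Hence the zeros are stationary.

\subsection{One and two point intensities}

Let $\Sigma$ be the matrix of the quadratic form $re^{i\theta}\mapsto r^2(\langle X_\theta^2\rangle-\langle X_\theta\rangle^2)$ on $\R^2$. Throughout the paper,
\begin{equation}\label{eq:s}
s=\sqrt{\det\Sigma},\qquad \eps=s^2-1,\qquad \rho=\frac12\Big(s+\frac1s\Big).
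\end{equation}
By \cite[Theorems 1.9, 1.12 and Proposition 3.2]{HKR}, the zeros are almost surely non-degenerate. Their intensity is $\rho$ in the $(u,v)$ plane, hence $\rho/\pi$ in the $z$ plane. The \emph{charge} of a zero is the sign of the Jacobian $J$ of $F$, and the two charges have intensities $(\rho\pm1)/(2\pi)$. Which one is called positive depends on an orientation and will not matter.

The Kac--Rice formula \cite[Theorem 6.3]{AW} gives the 2-point intensity and the pair correlation function for $z\ne0$:
\begin{equation}\label{eq:KR}
\rho^{[2]}(z)=\frac{\E\big[\,|J(0)J(z)|\ \big|\ F(0)=F(z)=0\big]}{\pi^2\,(1-|\langle D(z)\rangle|^2)},\qquad g^{[2]}_\varphi(z)=\frac{\rho^{[2]}(z)}{(\rho/\pi)^2}.
\end{equation}
Restricting the expectation to given signs of $J(0)$ and $J(z)$, and dividing by the product of the corresponding intensities, defines $g_\varphi^{[2],++}$, $g_\varphi^{[2],--}$ and $g_\varphi^{[2],+-}$.

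\subsection{Symmetries and balanced windows}

Replacing $\varphi$ by $e^{ic}D(w)\varphi$, with $c$ real, does not change the law of the zeros. For each $S\in SL_2(\R)$ there is a unitary \emph{metaplectic} operator $\mathcal U_S$, preserving the Schwartz class, such that $\mathcal U_SD(z)\mathcal U_S^{-1}=D(Sz)$ \cite[Chapter 4]{Fo}. It leaves $s$ unchanged. Since white noise is unitarily invariant,
\begin{equation}\label{eq:cov}
g^{[2]}_{\mathcal U_S\varphi}(Sz)=g^{[2]}_\varphi(z).
\end{equation}

\begin{definition}
Two windows are \emph{equivalent} if they are related by these operations. A window is \emph{Gaussian} if it is equivalent to $h_0$. It is \emph{centered} if $\langle A\rangle=0$, and \emph{balanced} if moreover $\langle A^2\rangle=0$, that is, $\Sigma=sI$.
\end{definition}

Every window is equivalent to a balanced one, and the $h_n$ are balanced. A balanced window has $s=2\langle N\rangle+1$. Thus $s\ge1$, with equality only for Gaussian windows, and $s=2n+1$ for $h_n$.

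\section{The pair correlation function at the origin}\label{sec:contact}

Center $\varphi$, and define the following functions of $\theta$:
\[
m_k=\langle X_\theta^k\rangle,\qquad \sigma=\frac{m_3}{m_2^{3/2}},\qquad b=\frac{m_4}{m_2^2}-1-\sigma^2 .
\]
Here $\sigma$ is the skewness of $X_\theta$, and $b$ is the deficit in Pearson's inequality between kurtosis and skewness.

\begin{proposition}\label{prop:contact}
For every window, $g^{[2]}_\varphi(re^{i\theta})\to\ell_\varphi(\theta)$ uniformly in $\theta$ as $r\to0$, where
\begin{equation}\label{eq:contact}
8\rho^2\,\ell_\varphi(\theta)=\eps\, b-\sigma^2+\frac13\Big(m_2\frac{d\sigma}{d\theta}\Big)^2 .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:contact}. The maximum and minimum of $\ell_\varphi$ are the upper and lower limits of $g_\varphi^{[2]}$ at the origin. By \eqref{eq:cov}, they are the same for equivalent windows. We also use the \emph{contact value}
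\[
\bar\ell(\varphi)=\frac1{2\pi}\int_0^{2\pi}\ell_\varphi(\theta)\,d\theta ,
\]
which is the limit at the origin of the pair correlation regarded as a function of distance alone.

\section{An extremal property of Hermite windows}\label{sec:hermite}

Put
\[
l(s)=\frac14-\frac1{(s^2+1)^2}=\frac{(s^2-1)(s^2+3)}{4(s^2+1)^2},
\]
so that $l(2n+1)=l_n$. For a balanced window $\varphi_0$, let $\nu=(s-1)/2$ and
\[
\V=\|(N-\nu)\varphi_0\|^2=\sum_{k\ge0}(k-\nu)^2|\langle\varphi_0,h_k\rangle|^2 .
\]
These are the mean and the variance of the Hermite index.

\begin{theorem}\label{thm:hermite}
Let $\varphi$ be any window, and let $\varphi_0$ be a balanced window equivalent to it. Then
\begin{equation}\label{eq:main}
\limsup_{z\to0}g^{[2]}_\varphi(z)\ \ge\ \bar\ell(\varphi_0)\ \ge\ l(s)+\frac{3(s^2-1)}{2(s^2+1)^2}\,\V .
\end{equation}
Each of the first two quantities equals $l(s)$ if and only if $\varphi$ is equivalent to a Hermite function.
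\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:cov}, so assume $\varphi=\varphi_0$. Then $m_2=s$ for every $\theta$, and \eqref{eq:contact} becomes
\begin{equation}\label{eq:bal}
8\rho^2\ell_\varphi=(s^2-1)\Big(\frac{m_4}{s^2}-1\Big)+\frac1s\Big(\frac{(m_3')^2}{3}-m_3^2\Big).
\end{equation}
The part of $X_\theta^4$ that does not depend on $\theta$ is $6N^2+6N+3$. So the angular mean of $m_4$ is $6\V+\frac32(s^2+1)$.

Next, $A^2A^*+AA^*A+A^*A^2=3(N+1)A$ and $\langle A\rangle=0$. With $\tau=\langle A^3\rangle$ and $\mu=\langle NA\rangle$, this gives
\[
m_3=2\Re(\tau e^{-3i\theta})+6\Re(\mu e^{-i\theta}).
\]
The means of $m_3^2$ and $(m_3')^2$ are $2|\tau|^2+18|\mu|^2$ and $18|\tau|^2+18|\mu|^2$. Since $8\rho^2=2(s^2+1)^2/s^2$, averaging \eqref{eq:bal} yields
\begin{equation}\label{eq:identity}
\bar\ell(\varphi)=l(s)+\frac{3(s^2-1)\V+2s|\tau|^2-6s|\mu|^2}{(s^2+1)^2}.
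\end{equation}

It remains to control the negative term. If $s=1$, then $\varphi$ is a multiple of $h_0$ and $\V=\tau=\mu=0$. Let $s>1$. The vectors $A\varphi$ and $A^*\varphi$ are orthogonal because $\langle A^2\rangle=0$, and their squared norms are $\nu$ and $\nu+1$. Since $AN=(N+1)A$ and $\langle A\rangle=0$,
\[
\langle A\varphi,(N-\nu)\varphi\rangle=\mu=\langle(N-\nu)\varphi,A^*\varphi\rangle .
\]
Bessel's inequality therefore gives
\[
\V\ \ge\ |\mu|^2\Big(\frac1\nu+\frac1{\nu+1}\Big)=\frac{4s|\mu|^2}{s^2-1}.
\]
Inserting this in \eqref{eq:identity} proves \eqref{eq:main}.

If one of the first two quantities in \eqref{eq:main} equals $l(s)$, then $\V=0$, so $\varphi_0$ is an eigenfunction of $N$. Conversely, for $h_n$ we have $m_3=0$ and $m_4=\frac32(s^2+1)$, so $\ell_{h_n}$ is constant and equal to $l(s)$. By \eqref{eq:cov}, the same holds for every equivalent window.
\end{proof}

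In particular, among all windows with the same intensity as $h_n$, the upper limit cannot be lowered below $l_n$, and reaching $l_n$ identifies the window up to equivalence. The next statement needs no assumption on the intensity.

\begin{corollary}\label{cor:quarter}
Let $\varphi$ be a non-Gaussian window with $\limsup_{z\to0}g^{[2]}_\varphi(z)\le1/4$, or more generally with $\bar\ell(\varphi_0)\le1/4$. If $n$ is an integer nearest to $\nu$, then
\[
|\nu-n|\le\frac4{3(s^2-1)}\qquad\text{and}\qquad 1-|\langle\varphi_0,h_n\rangle|^2\le\frac4{3(s^2-1)} .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $2\V\le4/(3(s^2-1))$. Put $d=|\nu-n|\le1/2$. An integer-valued variable with mean $\nu$ has variance at least $d(1-d)$. Hence $d\le2\V$ and $d^2\le\V$. Finally,
\[
1-|\langle\varphi_0,h_n\rangle|^2\le\sum_k(k-n)^2|\langle\varphi_0,h_k\rangle|^2=\V+d^2\le2\V.\qedhere
\]
\end{proof}

\begin{remark}
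For $m\ge4$ and $0\le p\le1$, the window $\sqrt{1-p}\,h_n+\sqrt p\,h_{n+m}$ is balanced. It has $\tau=\mu=0$, $\nu=n+pm$ and $\V=m^2p(1-p)$. By \eqref{eq:identity}, the coefficient of $\V$ in \eqref{eq:main} is optimal up to a factor $2$. Taking $m=4$ and $p$ a small multiple of $n^{-2}$ shows that the order $s^{-2}$ in Corollary \ref{cor:quarter} is optimal. Taking $n=0$, $p=\nu/m$ and $m\to\infty$ shows that every intensity $\rho>1$ occurs with arbitrarily large contact values.
\end{remark}

\section{The smallest contact value at a given intensity}\label{sec:floor}

We now minimize the contact value over all windows, balanced or not. For $\rho>1$ let
\begin{equation}\label{eq:lambda}
\lambda(\rho)=\inf_\varphi\ \bar\ell(\varphi)=\inf_\varphi\ \liminf_{z\to0}g^{[2]}_\varphi(z),
\end{equation}
where $\varphi$ runs over the windows of intensity $\rho$. To see that the two infima agree, note first that $\bar\ell(\varphi)\ge\min\ell_\varphi$. Conversely, let $S_k^{-1}$ dilate a direction $\theta_0$ by $k$ and the orthogonal direction by $1/k$. Since $\ell_\varphi$ is continuous and $\pi$-periodic, \eqref{eq:cov} and dominated convergence give $\bar\ell(\mathcal U_{S_k}\varphi)\to\ell_\varphi(\theta_0)$ as $k\to\infty$.

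\begin{theorem}\label{thm:floor}
For every $\rho>1$ one has $\lambda(\rho)>0$. Moreover,
\begin{align}
\lambda(\rho)&\sim\frac1{2\rho^2}&&(\rho\to\infty),\label{eq:large}\\
\lambda(\rho)&\sim\frac1{2\pi}\exp\Big(-\frac52-\frac1{\sqrt{72(\rho-1)}}\Big)&&(\rho\to1).\label{eq:small}
\end{align}
\end{theorem}

For comparison, the bound $l(s)$ for balanced windows tends to $1/4$ as $\rho\to\infty$ and is asymptotic to $\sqrt{(\rho-1)/2}$ as $\rho\to1$. The windows that realize \eqref{eq:large} are sums of two distant Gaussians. Those that realize \eqref{eq:small} are Gaussians with a small real cubic term in the exponent, cut off where that term takes over.

The theorem is proved in Appendices \ref{app:large} and \ref{app:small}. Both parts start from the following reduction to one real function.

Let $\mathcal C$ be the class of real Lipschitz functions $f$ such that $f$ and $f'$ decay faster than any power. Call $f\in\mathcal C$ \emph{standard} if $f^2$ is a probability density with mean $0$ and variance $1$. For such $f$ write $E\,w=\int wf^2$, and put
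\[
\sigma=E\,x^3,\qquad p=x^2-\sigma x-1,\qquad b=E\,p^2=E\,x^4-1-\sigma^2>0 .
\]
The functions $f$, $xf$, $pf$ are orthogonal, and $\langle-2f',wf\rangle=E\,w'$ for polynomials $w$. So the projection of $-2f'$ on their span is $\psi f$, where $\psi=x-(\sigma/b)p$. It follows that
\begin{equation}\label{eq:fisher}
4\|f'\|^2=1+\frac{\sigma^2}b+\delta,\qquad \delta:=\|2f'+\psi f\|^2=\min_{\deg w\le2}\|2f'+wf\|^2 .
\end{equation}
Dropping $\delta$ gives a known moment bound for the Fisher information (see, e.g., \cite{SN}). Our task is to find how small $b\delta$ can be.

\begin{proposition}\label{prop:reduce}
(i) For every window $\varphi$ and every $\theta$ there is a standard $f$, with $\sigma\ge0$ and $4\|f'\|^2\le1+\eps$, such that
\[
8\rho^2\ell_\varphi(\theta)\ \ge\ q:=\eps b-\sigma^2\ \ge\ b\delta .
\]
(ii) If a standard $f$ is a Schwartz function and is used as a window, then $\eps=\sigma^2/b+\delta$ and $8\rho^2\ell_f(0)=\eps b-\sigma^2=b\delta$.
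\end{proposition}

\begin{proof}
(i) By equivalence we may assume that $\varphi$ is centered, $\theta=0$, $\Sigma=\mathrm{diag}(1,s^2)$ and $m_3(0)\ge0$. Take $f=|\varphi|$. Then $4\|f'\|^2\le\|P\varphi\|^2=s^2$. The two inequalities follow from \eqref{eq:contact} and \eqref{eq:fisher}.

(ii) For real $f$ we have $\langle P\rangle=0$, $m_2'(0)=\langle XP+PX\rangle=0$ and $m_3'(0)=3\langle XPX\rangle=0$. Thus $s^2=4\|f'\|^2$, and the last term of \eqref{eq:contact} vanishes at $\theta=0$.
\end{proof}

\section{Repulsion between charged zeros}\label{sec:charges}

The plots in \cite{BMPN} for $n=1,2,3$ show that equal charges repel much more strongly than opposite ones. The next theorem gives the exact order for every non-Gaussian window. For $h_1$, the rates of repulsion are due to \cite{HOR}. A bar denotes the mean over the circle $|z|=r$.

\begin{theorem}\label{thm:charges}
Let $\varphi$ be a non-Gaussian window.

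(i) There are constants $c,C>0$, depending on $\varphi$, such that for all small $r$
\[
cr^3\le\bar g_\varphi^{[2],++}(r)\le Cr^3,\qquad cr^3\le\bar g_\varphi^{[2],--}(r)\le Cr^3 .
\]

(ii) If $\varphi$ is balanced, then
\[
\lim_{r\to0}\bar g_\varphi^{[2],+-}(r)\ \ge\ \frac12+\frac2{s^2-1},
\]
with equality if and only if $\varphi$ is a multiple of a Hermite function.
\end{theorem}

The proof is in Appendix \ref{app:charges}. By (ii), opposite charges attract at short range for every balanced window with $1<s^2<5$.

\section{Detection of zeros by winding numbers}\label{sec:detect}

The algorithm of \cite{BMPN} accepts a candidate point when the winding number of the transform along a circle of radius $R$ around it is $\pm1$; see \cite{PJ} for a related method. We consider the ideal case in which the candidates are the true zeros and the winding numbers are exact. Let $\mathcal E_\varphi(R)$ be the intensity of the rejected zeros divided by that of all zeros, with $R$ measured in the $z$ plane.

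\begin{proposition}\label{prop:detect}
For every window, $\mathcal E_\varphi(R)=\rho\,\bar\ell(\varphi)R^2+o(R^2)$ as $R\to0$.
\end{proposition}

The proof is in Appendix \ref{app:detect}. By Theorem \ref{thm:floor}, the loss has order exactly $R^2$ for every non-Gaussian window. By Theorem \ref{thm:hermite}, $h_n$ has the smallest leading coefficient among balanced windows of its intensity.

\section{Conclusion}

The constants $l_n$ are the equality cases of an inequality valid for all Schwartz windows. At the same intensity, a smaller contact value requires an unbalanced window, and the possible gain is measured by $\lambda(\rho)$. We have not found the exact value of $\lambda(\rho)$ at intermediate intensities, nor the exact infimum over balanced windows when $s$ is not an odd integer.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:contact}}\label{app:contact}

We use divided differences, as is usual for such limits (see \cite{LL}). Fix $\theta$, write $X,P$ for $X_\theta,X_{\theta+\pi/2}$, and let $G(x,y)=e^{i(xX+yP)}\varphi$, which is smooth with values in $L^2$. Let $\Pi_r$ be the orthogonal projection onto $\{\varphi,G(r,0)\}^\perp$. Conditioning on $F(0)=F(re^{i\theta})=0$ replaces each variable $\langle\xi,v\rangle$ by $\langle\xi,\Pi_rv\rangle$. Since $(G(r,0)-\varphi)/r\to iX\varphi$, the operator $\Pi_r$ tends in norm to the projection $\Pi$ onto $\{\varphi,X\varphi\}^\perp$.

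Put $\alpha=\Pi X^2\varphi$ and $\beta=\Pi P\varphi$. As $r\to0$, uniformly in $\theta$,
\begin{align*}
v_1&:=r^{-1}\Pi_r\big(G_x(r,0)-G_x(0,0)\big)\to-\alpha,\\
v_2&:=\tfrac12\Pi_r\big(G_y(r,0)+G_y(0,0)\big)\to i\beta,\\
v_3&:=r^{-2}\Pi_r\big(G_x(r,0)+G_x(0,0)\big)\to-\tfrac i6\Pi X^3\varphi,\\
v_4&:=r^{-1}\Pi_r\big(G_y(r,0)-G_y(0,0)\big)\to-\Pi XP\varphi .
\end{align*}
The third limit follows by applying $\Pi_r$ to the trapezoidal rule
\[
G(r,0)-G(0,0)=\tfrac r2\big(G_x(r,0)+G_x(0,0)\big)-\tfrac{r^3}{12}G_{xxx}(0,0)+O(r^4).
\]
Let $Z_j=\langle\xi,v_j\rangle$. Under the conditioning, $F_x=\frac r2(\mp Z_1+rZ_3)$ and $F_y=Z_2\mp\frac r2Z_4$, with the upper sign at $0$ and the lower sign at $re^{i\theta}$. Since $J=\Im(\overline{F_x}F_y)$,
\begin{equation}\label{eq:JJ}
J(0)=\tfrac r2(-U+rY),\qquad J(re^{i\theta})=\tfrac r2(U+rY),
\end{equation}
where
\[
U=\Im(\bar Z_1Z_2)+\tfrac{r^2}2\Im(\bar Z_3Z_4),\qquad Y=\Im(\bar Z_3Z_2)+\tfrac12\Im(\bar Z_1Z_4).
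\]
In the limit $r=0$, $U$ becomes $U_0=\Re\big(\overline{\langle\xi,\alpha\rangle}\langle\xi,\beta\rangle\big)$. Also $1-|\langle D(re^{i\theta})\rangle|^2=m_2r^2+O(r^4)$. Hence $g^{[2]}_\varphi$ converges uniformly to $\ell_\varphi=\E[U_0^2]/(4m_2\rho^2)$. By Isserlis' formula,
\begin{equation}\label{eq:gram}
8\rho^2m_2\,\ell_\varphi=2\,\E[U_0^2]=\|\alpha\|^2\|\beta\|^2-(\Im\langle\alpha,\beta\rangle)^2+3(\Re\langle\alpha,\beta\rangle)^2 .
\end{equation}

We have $dX/d\theta=P$, $[X,P]=2i$ and $\langle X\rangle=\langle P\rangle=0$. Therefore $\langle PX\rangle=m_2'/2-i$, $\langle PX^2\rangle=m_3'/3$ and $s^2=m_2\langle P^2\rangle-(m_2')^2/4$. It follows that
\[
\|\alpha\|^2=m_4-m_2^2-\frac{m_3^2}{m_2}=m_2^2\,b,\qquad
\|\beta\|^2=\langle P^2\rangle-\frac{|\langle PX\rangle|^2}{m_2}=\frac\eps{m_2},
\]
\[
\langle\alpha,\beta\rangle=\langle PX^2\rangle-\frac{m_3}{m_2}\langle PX\rangle=\sqrt{m_2}\,\Big(\frac{m_2\sigma'}3+i\sigma\Big).
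\]
Substituting in \eqref{eq:gram} gives \eqref{eq:contact}. \qed

\subsection{Proof of Theorem \ref{thm:floor}: large intensity}\label{app:large}

Let $f$ and $q$ be as in Proposition \ref{prop:reduce}(i). When $\sigma>0$, put $\tilde\sigma=\sigma+b/\sigma$ and factor
\begin{equation}\label{eq:factor}
\psi=-\frac\sigma b\,\tilde p,\qquad \tilde p=p-\frac b\sigma x=x^2-\tilde\sigma x-1=(x-a)\Big(x+\frac1a\Big),\qquad a>0 .
\end{equation}
Then $\tilde\sigma\le a\le\sigma+(b+1)/\sigma$. The distance between the roots is $d=a+1/a=\sqrt{\tilde\sigma^2+4}$.

\begin{lemma}\label{lem:two}
One has $q\ge4-6\sqrt b-b$. If $\sigma>0$, one also has $q\ge\frac{4\sigma}a\big(1-\frac{4\sqrt b}\sigma\big)$.
\end{lemma}

\begin{proof}
Write $p=y^2-R^2$ with $y=x-\sigma/2$ and $4R^2=\sigma^2+4$. Let $w=py/R$ for $|y|\le R$, and $w=p\operatorname{sgn}y$ otherwise. Then $|w|\le|p|$ and $w'\ge2R-3p_-/R$, where $p_-=\max(-p,0)$. Since $E\,p=0$, we have $E\,p_-\le\sqrt b/2$. Thus
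\[
\sqrt{(1+\eps)b}\ \ge\ \langle-2f',wf\rangle=E\,w'\ \ge\ 2R-\frac{3\sqrt b}{2R}.
\]
The inequality $t^2\ge4Rt-4R^2$, applied to the left side, gives $(1+\eps)b\ge\sigma^2+4-6\sqrt b$. This is the first claim.

For the second, put $y=(x+1/a)/d$, so that $\tilde p=d^2y(y-1)$. From $E\,\tilde p=0$ and $E\,\tilde p^2=b\tilde\sigma/\sigma$ we get
\[
E\,y^2=E\,y=\frac1{ad},\qquad E\,y^2(y-1)^2=\frac{b\tilde\sigma}{\sigma d^4}\le\frac b{\sigma^2}\,E\,y^2 .
\]
Let $\chi$ equal $0$ for $y\le0$, $y^2$ for $0\le y\le1$, and $1$ for $y\ge1$. On each of these intervals, $\Omega(y)=\chi\,y(y-1)$ satisfies $\Omega'(y)\ge y^2-4y^2|y-1|$. Using $(2f'+\psi f)^2\ge8\psi ff'$, integrating by parts and applying Cauchy--Schwarz, we obtain
\[
q\ge b\delta\ge8b\int\chi\psi ff'\,dx=4\sigma d\,E\,\Omega'(y)\ge4\sigma d\Big(1-\frac{4\sqrt b}\sigma\Big)E\,y^2 .\qedhere
\]
\end{proof}

\emph{Lower bound in \eqref{eq:large}.} Let $\eps\to\infty$. We may assume $q\le4$, so that $b\le(4+\sigma^2)/\eps$. If $\sigma\le\eps^{1/6}$, then $\sqrt b=O(\eps^{-1/3})$, and we use the first inequality of the lemma. Otherwise $b/\sigma^2\le5/\eps$ and $a/\sigma=1+O(\eps^{-1/3})$, and we use the second. In both cases $q\ge4-O(\eps^{-1/3})$.

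\emph{Upper bound in \eqref{eq:large}.} Take the window proportional to $e^{-(x-t)^2/4}+e^{-(x+t)^2/4}$. In the direction $\theta=0$ it has $\sigma=0$. Up to exponentially small errors as $t\to\infty$,
\[
m_2=t^2+1,\qquad m_4-m_2^2=4t^2+2,\qquad \langle P^2\rangle=1,\qquad \eps=t^2 .
\]
After a dilation, Proposition \ref{prop:reduce}(ii) gives $8\rho^2\ell(0)=\eps b\to4$. The intensity is continuous in $t$, so it takes every large value. \qed

\subsection{Proof of Theorem \ref{thm:floor}: positivity and small intensity}\label{app:small}

For $L\ge2$ define
\[
\Phi(y)=\frac{y^2}2-\frac{y^3}{3L},\quad T_L=2\frac d{dy}+\Phi',\quad I_L=\int_{-\infty}^Le^{-\Phi},\quad u_L=I_L^{-1/2}e^{-\Phi/2}\mathbf 1_{y<L}.
\]
Since $\Phi\ge y^2/6$ for $y\le L$, we have $I_L\le\sqrt{6\pi}$ and $I_L\to\sqrt{2\pi}$, and each moment of $u_L^2$ is bounded in $L$. The identity $\Phi(L-y)=L^2/6-\Phi(y)$ gives
\begin{equation}\label{eq:barrier}
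\int_0^\infty e^{\Phi}=I_L\,e^{L^2/6}.
\end{equation}
Up to a Fourier transform and an affine change of variable, $T_L$ is a multiple of the complex Airy operator minus a constant. The asymptotics of $\|T_L^{-1}\|$ are known from work of Martinet and Bordeaux Montrieux (see \cite[Chapter 14]{He}), and are a form of Kramers' escape law. We need a weighted version, which we prove directly.

\begin{lemma}\label{lem:airy}
Let $u\in\mathcal C$ and $v=T_Lu$. Then $u=\gamma u_L+k$, where
\[
\gamma=-\frac{\sqrt{I_L}}2\int_0^\infty e^{\Phi/2}v,\qquad \|k\|\le C\|v\|,\qquad \|y^2k\|\le CL^2\|v\|,
\]
and $C$ is an absolute constant. In particular, $\|u\|\le\big(\frac12I_Le^{L^2/12}+C\big)\|v\|$.
\end{lemma}

\begin{proof}
Integrating $(e^{\Phi/2}u)'=\frac12e^{\Phi/2}v$ from $+\infty$ gives
\[
u(y)=-\frac12\int\mathbf 1_{y<t}\,e^{(\Phi(t)-\Phi(y))/2}v(t)\,dt .
\]
Replacing $\mathbf 1_{y<t}$ by $\mathbf 1_{y<L}\mathbf 1_{t>0}$ gives $\gamma u_L$. The two indicators differ only if $y<t\le0$, or $L\le y<t$, or $0<t\le y<L$. In each case $\Phi$ is monotone between $y$ and $t$, and $\Phi(t)\le\Phi(y)$. As $|\Phi'|\ge\frac12\operatorname{dist}(\cdot,\{0,L\})$, we get $\Phi(y)-\Phi(t)\ge(y-t)^2/8$. Young's inequality now gives $\|k\|\le C\|v\|$.

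Let $\chi$ be a cutoff equal to $0$ for $|y|\le2L$ and to $1$ for $|y|\ge3L$, with $0\le\chi\le1$ and $|\chi'|\le1$. Since $T_Lk=v$ away from $y=L$, we have $\|T_L(\chi k)\|\le C\|v\|$. For $|y|\ge2L$,
\[
|\Phi'|\ge\frac{y^2}{2L},\qquad 2|\Phi''|\le\frac{5|y|}L\le\frac{5y^4}{32L^2}.
\]
Therefore
\[
\|T_L(\chi k)\|^2=4\|(\chi k)'\|^2+\int(\Phi'^2-2\Phi'')\chi^2k^2\ge\frac3{32L^2}\|y^2\chi k\|^2 .
\]
Together with $\|y^2(1-\chi)k\|\le9L^2\|k\|$, this proves the weighted bound. The last claim follows from \eqref{eq:barrier}.
\end{proof}

The quantities $\sigma^2$ and $b$ are defined for any density with four moments, after an affine standardization.

\begin{lemma}\label{lem:moments}
Let $L\to\infty$, and let $u\in\mathcal C$ satisfy $\|u\|=1$ and $\|T_Lu\|=O(L^{-10})$. Then the density $u^2$ has variance $1+o(1)$, and
\[
b=2+o(1),\qquad \sigma^2/b=2L^{-2}+32L^{-4}+O(L^{-6}).
\]
\end{lemma}

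\begin{proof}
By Lemma \ref{lem:airy}, the first four moments of $u^2$ agree up to $O(L^{-8})$ with the moments $M_j$ of $u_L^2$. Put $t=1/L$. Integrating $(y^je^{-\Phi})'$ over $(-\infty,L)$ gives
\[
M_{j+1}=jM_{j-1}+tM_{j+2}+O(L^je^{-L^2/6}),\qquad j\ge0 .
\]
Since every $M_j$ is bounded, iterating this relation yields
\begin{align*}
M_1&=t+5t^3+O(t^5),& M_2&=1+5t^2+O(t^4),\\
M_3&=5t+60t^3+O(t^5),& M_4&=3+50t^2+O(t^4).
\end{align*}
The central moments of orders $2$, $3$, $4$ are then $1+4t^2+O(t^4)$, $2t+32t^3+O(t^5)$ and $3+36t^2+O(t^4)$. Hence $\sigma^2=4t^2+80t^4+O(t^6)$ and $b=2+8t^2+O(t^4)$.
\end{proof}

\emph{Positivity.} Fix $\eps_0>0$ and let $0<\eps\le\eps_0$. Constants may depend on $\eps_0$. Let $f$ and $q$ be as in Proposition \ref{prop:reduce}(i), and suppose that $q\le c_0\eps^2$ with $c_0$ small. Then $q\le1$, so $b\ge1/5$ by Lemma \ref{lem:two}. Consequently
\[
\delta\le5q,\qquad \eta:=\frac{\sigma^2}b=\eps-\frac qb\in\Big[\frac\eps2,\eps\Big].
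\]
In particular $\sigma>0$. In the notation of \eqref{eq:factor}, set
\[
\omega=\sqrt{\sigma d/b},\qquad L=\omega d,\qquad y=\omega(x+1/a),\qquad u(y)=\omega^{-1/2}f(x).
\]
Then $\psi(x)=\omega\Phi'(y)$, so $\|u\|=1$ and $\|T_Lu\|^2=\delta/\omega^2$. Also
\[
\omega^4=(1+\eta)^2+\frac{4\eta}b,\qquad L^2=\frac{\omega^6b}\eta .
\]
Thus $1\le\omega\le C$, $L\ge2$ and $b/\eps\le L^2\le Cb/\eps$.

We claim that $b$ is bounded. Since $p$ minimizes $E\,w^2$ over monic quadratics $w$, Lemma \ref{lem:airy} gives
\[
b\le E\,(x+1/a)^4\le\|y^2u\|^2\le C(1+L^4\delta)\le C+C\frac{bq}{\eps^2}\le C+Cc_0b .
\]
Here we used $|\gamma|\le1+\|k\|\le C$ and $b\delta\le q$. The constants do not increase when $c_0$ decreases, so $b\le C$ for small $c_0$. Hence $L^2$ is comparable to $1/\eps$. The last claim of Lemma \ref{lem:airy} gives
\begin{equation}\label{eq:qlow}
q\ \ge\ b\delta\ \ge\ b\Big(\frac12I_Le^{L^2/12}+C\Big)^{-2}.
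\end{equation}
In all cases, therefore, $q\ge\min(c_0\eps^2,ce^{-C/\eps})$ with $c>0$. As $\eps_0$ is arbitrary, $\lambda(\rho)>0$ for every $\rho>1$.

\emph{Lower bound in \eqref{eq:small}.} Let $\eps\to0$. The bound to be proved is exponentially small, so we may assume $q\le\eps^{10}$. The preceding argument applies and gives $\|T_Lu\|=O(L^{-10})$. By Lemma \ref{lem:moments}, $b\to2$ and $\eps=\eta+q/b=2L^{-2}+32L^{-4}+O(L^{-6})$. Equivalently,
\begin{equation}\label{eq:Leps}
L^2=\frac2\eps+16+o(1).
\end{equation}
Now \eqref{eq:qlow} gives
\begin{equation}\label{eq:qsharp}
q\ \ge\ (1+o(1))\,\frac4\pi\,e^{-L^2/6}=(1+o(1))\,\frac4\pi\exp\Big(-\frac1{3\eps}-\frac83\Big).
\end{equation}
By \eqref{eq:s},
\[
\frac1\eps=\frac\rho{2\sqrt{\rho^2-1}}-\frac12=\frac1{\sqrt{8(\rho-1)}}-\frac12+o(1).
\]
Dividing \eqref{eq:qsharp} by $8\rho^2$ proves the lower bound.

\emph{Upper bound in \eqref{eq:small}.} Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $0$ for $y\le0$ and to $1$ for $y\ge1$. Let
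\[
w_L(y)=e^{-\Phi(y)/2}\int_y^\infty\chi e^{\Phi},\qquad\text{so that}\qquad T_Lw_L=-2\chi e^{\Phi/2}.
\]
This function is a multiple of $e^{-\Phi/2}$ for $y\le0$ and is $O(e^{\Phi/2})$ at $+\infty$. By the differential equation it is a Schwartz function. By \eqref{eq:barrier}, both $\int\chi e^\Phi$ and $\int\chi^2e^\Phi$ are asymptotic to $\sqrt{2\pi}\,e^{L^2/6}$. Lemma \ref{lem:airy} gives $\|w_L\|\sim\sqrt{I_L}\int\chi e^\Phi$, and so
\[
\frac{\|T_Lw_L\|^2}{\|w_L\|^2}\sim\frac2\pi\,e^{-L^2/6}.
\]
Let $f$ be the standard window obtained by normalizing, translating and dilating $w_L$. By Lemma \ref{lem:moments}, the dilation factor tends to $1$ and $b\to2$. The minimum in \eqref{eq:fisher} shows that $\delta\le(1+o(1))\frac2\pi e^{-L^2/6}$. By Proposition \ref{prop:reduce}(ii),
\[
8\rho^2\ell_f(0)=b\delta\le(1+o(1))\frac4\pi e^{-L^2/6},
\]
and $\eps=\sigma^2/b+\delta$ again satisfies \eqref{eq:Leps}. Since $\eps$ is continuous in $L$, it takes every small positive value. This matches \eqref{eq:qsharp}. \qed

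\subsection{Proof of Theorem \ref{thm:charges}}\label{app:charges}

We keep the notation of Appendix \ref{app:contact}. Write $(Z_1,\dots,Z_4)=\Gamma^{1/2}\zeta$, where $\Gamma$ is the covariance matrix and $\zeta$ is a standard Gaussian vector in $\C^4$. Then $U$ and $Y$ are Hermitian forms in $\zeta$, continuous in $(r,\theta)$ up to $r=0$. By \eqref{eq:JJ}, for small $r$ the two equal-charge correlations are comparable to
\[
K_\pm(r,\theta)=\E\big[(r^2Y^2-U^2)\,\mathbf 1_{\{|U|<\pm rY\}}\big].
\]

\emph{Upper bound.} By Theorem \ref{thm:floor} and \eqref{eq:gram}, the form $U$ is nonzero at $r=0$ for every $\theta$. By compactness, its norm is bounded below for small $r$. After diagonalization, $U(\zeta)$ is a combination of independent exponential variables, so its density is uniformly bounded. Since $|\zeta|$ and $\zeta/|\zeta|$ are independent,
\[
\mathbb P\big(|U(\zeta/|\zeta|)|\le t\big)\,\mathbb P(|\zeta|\le1)\le\mathbb P(|U(\zeta)|\le t)\le Ct .
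\]
As $|Y|\le C|\zeta|^2$, we obtain $K_\pm\le Cr^2\,\E|\zeta|^4\,\mathbb P\big(|U(\zeta/|\zeta|)|\le Cr\big)\le Cr^3$.

\emph{Lower bound.} Choose $\theta_0$ with $\sigma'(\theta_0)=0$, and rotate so that $\theta_0=0$. We first work at $(r,\theta)=(0,0)$. There $\Re\langle\alpha,\beta\rangle=0$, so \eqref{eq:gram} is the Gram determinant of $\alpha$ and $\beta$. It is positive, hence $v_1$ and $v_2$ are linearly independent.

At least one of $v_3$, $v_4$ lies outside their span. Indeed, if $v_3$ lies in it, then $P\varphi=w\varphi$ for a polynomial $w$ of degree exactly $3$. In that case $XP\varphi=xw\varphi$ is not a combination of $\varphi$, $x\varphi$, $x^2\varphi$ and $w\varphi$.

So there is $\zeta'$ at which $Z_1=Z_2=0$ and $(Z_3,Z_4)=(c_3,c_4)\ne0$. Choose $t\in\R$ and $c_2\in\C$ with $\Im\big(\overline{(c_3-tc_4/2)}\,c_2\big)\ne0$, and choose $\zeta''$ at which $(Z_1,Z_2)=(tc_2,c_2)$. On the real line $\zeta''+\R\zeta'$ we have $U=0$ and $\nabla U\ne0$, and $Y$ is a nonconstant affine function. For either sign, we can thus pick a point $\zeta_0$ of this line with $\pm Y(\zeta_0)>0$.

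Take a small cylinder around $\zeta_0$ with axis parallel to $\nabla U(\zeta_0)$. It can be chosen so that, for all $(r,\theta)$ near $(0,0)$, one has $\pm Y\ge c>0$ on it and $U$ has opposite signs on its two ends. Since $U$ has bounded slope there, each segment parallel to the axis contains an interval of length at least $c'r$ on which $|U|\le cr/2$. Hence $K_\pm\ge c''r^3$ on a fixed interval of directions. This proves (i).

\emph{Opposite charges.} By (i), equal charges do not contribute to $\bar\ell(\varphi)$. The two orderings of opposite charges are exchanged by $z\mapsto-z$. Therefore
\[
\lim_{r\to0}\bar g_\varphi^{[2],+-}(r)=\frac{2\rho^2}{\rho^2-1}\,\bar\ell(\varphi)=\frac{2(s^2+1)^2}{(s^2-1)^2}\,\bar\ell(\varphi),
\]
and (ii) follows from Theorem \ref{thm:hermite}. \qed

\subsection{Proof of Proposition \ref{prop:detect}}\label{app:detect}

Consider the ordered pairs of zeros $(z,z+w)$ with $0<|w|<R\le1$. By Proposition \ref{prop:contact}, their number per zero is
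\[
\frac\rho\pi\int_{|w|<R}g^{[2]}_\varphi(w)\,dw=\rho\,\bar\ell(\varphi)R^2+o(R^2).
\]
Almost surely no two zeros are at distance exactly $R$, and the winding number is the sum of the enclosed charges. So a rejected zero $z$ belongs to such a pair. Conversely, $z$ is rejected if its disc contains exactly one other zero, since the winding number is then even. It suffices to show that the pairs whose disc contains a third zero have intensity $O(R^4)$.

Take such a pair, choose coordinates with $w=(r,0)$, and let $M$ be one plus the $C^3$ norm of $F_z$ on the unit disc. On the disc of radius $R$,
\[
F_z(x,y)=x(x-r)H+yK,
\]
where $H=\frac12\partial_x^2F_z(0)+O(MR)$ and $K=\partial_yF_z(0)+O(MR)$. At the third zero, the real numbers $x(x-r)$ and $y$ do not both vanish, so $\Im(\bar HK)=0$ there. Thus $\Im\big(\overline{\partial_x^2F_z(0)}\,\partial_yF_z(0)\big)=O(M^2R)$. By Taylor's formula, the Jacobians at $z$ and $z+w$ are $\mp r/2$ times this quantity, up to $O(M^2r^2)$. Hence
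\[
|J(z)J(z+w)|\le CM^4R^2r^2 .
\]

We apply the weighted Kac--Rice formula \cite[Theorem 6.4]{AW}, which inserts a bounded continuous functional of the field into the expectation in \eqref{eq:KR}. Take a weight equal to $1$ when the last inequality holds and to $0$ when it fails by a factor $2$. The denominator in \eqref{eq:KR} is at least $cr^2$. So the pairs in question have 2-point intensity at most
\[
CR^2\,\E\big[M^4\ \big|\ F_z(0)=F_z(w)=0\big]\le CR^2\,\E[M^4].
\]
The last step is Jensen's inequality, since $F_z$ is the sum of the conditioned field and an independent centered field. As $\E[M^4]<\infty$, integrating over $|w|<R$ gives $O(R^4)$. \qed

\end{document}
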